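# A derivative-free cutting method with nearly optimal evaluation complexity for nonmonotone equations with a convex set of nonsingular slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $F(x)=0$ in $R^n$ for which $F(x)=A(x)(x-x^*)$, where $A(x)$ ranges over a compact convex set $\mathcal C$ of nonsingular matrices. This class contains Lipschitz strongly monotone equations, contractions in any norm, and absolute value equations that are uniquely solvable for every right-hand side. We replace the separating hyperplane of projection methods by a cut whose position comes from the Borsuk–Ulam theorem. If $\mathcal C$ is known and has condition number $\kappa$, the method reduces an initial error $R$ to $\varepsilon$ with $O(n^2\ln(2n\kappa R/\varepsilon))$ values of $F$. The factor $n^2$ becomes $nd$ if $\mathcal C$ is a product over blocks of $d$ rows. If only the blocks and bounds on the singular values are known, $n(d+1)\ln(R/\varepsilon)$ values suffice, up to an additive term independent of $\varepsilon$. For large $n$, $d$ dividing $n$ and $\varepsilon\le R/n^3$, every deterministic method needs $\Omega(nd\ln(R/\varepsilon)/\ln^2 n)$ values on some known $\mathcal C$ with $\kappa=O(n^3)$. For a union of $n$ convex sets, exponentially many values can be necessary. Only evaluations are counted: the arithmetic work and storage of the method are not polynomial.

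**Keywords:** Nonmonotone equations; Derivative-free method; Absolute value equations; Evaluation complexity; Borsuk–Ulam theorem.

**Mathematics Subject Classification** 65H10, 65Y20, 47H09.

## 1. Introduction

This paper concerns the number of values of $F:R^n\to R^n$ needed to solve

$$F(x)=0. \tag{1.1}$$

For monotone Lipschitz $F$, Dai, Chen and Wen [1] obtained a globally convergent derivative-free method from a modified Perry direction and the hyperplane projection of Solodov and Svaiter [2]. They conclude by observing that such methods also solve absolute value equations $Ax+|x|=b$. Their example, Problem 5 of [1], is not monotone for $n\ge3$: on the negative orthant its Jacobian has the eigenvalue $1-2\cos(\pi/(n+1))<0$. This raises the question of what should replace monotonicity in a theory that includes absolute value equations.

Such an equation is uniquely solvable for every $b$ exactly when $A+D$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$ [3]. These matrices form a convex set, as do the matrices with positive definite symmetric part. We keep only this common feature and assume

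$$F(x)\in\{A(x-x^*):A\in\mathcal C\},\qquad \forall x\in R^n, \tag{1.2}$$

where $\mathcal C$ is a compact convex set of nonsingular matrices. This is the regular slope condition of interval analysis [4], with a general convex set in place of an interval matrix. Locally it follows from the hypothesis of Clarke's inverse function theorem [5].

Evaluation bounds that are polynomial in $n$ and logarithmic in both conditioning and accuracy are known for particular sets $\mathcal C$. Cutting plane methods give them for monotone equations and Euclidean contractions [6, 7], where each value of $F$ confines the solution to a halfspace. Chen, Li and Yannakakis [8] obtained such a bound for contractions in the maximum norm, although the remaining region is then nonconvex. A polynomial-time algorithm for that case has since been announced; see the discussion in [9]. The work closest to ours is that of Haslebacher, Lill, Schnider and Weber [10], who proved a bound quadratic in $n$ for contractions in each $\ell_p$ norm. In contrast, general Lipschitz fixed point problems require exponentially many evaluations [11]. Fast local Newton and secant methods for nonsmooth equations rely on semismoothness [12, 13].

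We show that convexity of $\mathcal C$ alone gives a polynomial bound, and we determine its order up to logarithmic factors. Let $\kappa$ be the condition number of $\mathcal C$ and let $R$ bound the initial error. Suppose that $\mathcal C$ is a product over blocks of at most $d$ rows; the choice $d=n$ is always possible.

1. For known $\mathcal C$, accuracy $\varepsilon$ costs $O(nd\ln(2n\kappa R/\varepsilon))$ evaluations (Theorem 3.1). This covers contractions in every known norm.
2. For unknown $\mathcal C$ with known blocks and singular value bounds, the cost is at most $n(d+1)\ln(R/\varepsilon)+C(n,\kappa)$. The additive term is polynomial in $n$ and $\ln\kappa$ for interval matrices, and for polytopes with polynomially many vertices (Theorem 3.2). A local version holds at every zero satisfying Clarke's condition (Corollary 3.2).
3. For deterministic methods under (1.2), the factor $nd$ is optimal up to $\ln^2n$ (Theorem 4.1). The general problem is therefore harder than the monotone one, for which the factor is $n$.
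4. If $\mathcal C$ is replaced by a union of $n$ convex sets, deterministic methods can need $2^n-1$ evaluations (Theorem 4.2).

We know of no earlier bound of the first kind for general $\mathcal C$, and of no earlier nearly quadratic lower bound under (1.2). These results concern information complexity. Unlike the method of [1], ours is not a practical large-scale solver.

Section 2 describes the method and Section 3 bounds its cost. Section 4 constructs the worst-case problems, and Section 5 concludes.

## 2. Motivation and the algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms. Fix a partition of $\{1,\dots,n\}$ into blocks $B$ of size at most $d$. The subscript $B$ selects the corresponding entries of a vector, or rows of a matrix.

A set $\mathcal C$ of $n\times n$ matrices is **$(\mu,L)$-admissible**, where $0<\mu\le L$, if it has two properties:

- It is a product $\prod_B\mathcal C_B$ of nonempty compact convex sets of row blocks.
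- $\mu\|u\|\le\|Au\|\le L\|u\|$ for all $A\in\mathcal C$ and $u\in R^n$.

With a single block the product requirement is void. We put $\kappa=L/\mu$ and $\mathcal Cu=\{Au:A\in\mathcal C\}$.

**Assumption (A)**

(i) There are a point $x^*$ and a $(\mu,L)$-admissible set $\mathcal C$ such that $F(x)\in\mathcal C(x-x^*)$ for all $x$.

(ii) A point $x_0$ and a number $R$ with $\|x_0-x^*\|\le R$ are given.

Under (A), $x^*$ is the only zero of $F$, and

$$\mu\|x-x^*\|\le\|F(x)\|\le L\|x-x^*\|. \tag{2.1}$$

Suppose that $F$ is Lipschitz and $F'(x)\in\mathcal C$ almost everywhere. By convexity, the Jacobians of its mollifications also lie in $\mathcal C$. Integrating along segments and passing to the limit gives

$$F(x)-F(y)\in\mathcal C(x-y),\qquad\forall x,y\in R^n. \tag{2.2}$$

Then $F$ is injective with closed range, so it is onto by invariance of domain. Hence (A)(i) holds.

This applies to Lipschitz strongly monotone maps with $d=n$. With $d=1$, it applies to $F(x)=Ax+g(x)$ whenever $g$ is Lipschitz, $|\partial g_i/\partial x_j|\le\Delta_{ij}$ almost everywhere, and the interval matrix $[A-\Delta,A+\Delta]$ contains no singular matrix. The case $g(x)=|x|-b$ is the absolute value equation. For that particular $g$, the data can be read off from $n+1$ values of $F$, but our bounds allow an arbitrary unknown $g$.

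The hyperplane projection method uses a value $F(x)$ to exclude points that cannot be solutions. Under (A), we may exclude every $z$ with $F(x)\notin\mathcal C(x-z)$. The remaining region need not be convex, so there may be no hyperplane on which to project. However, for fixed $z$, the set of possible *values* is convex. We use this to choose $x$ so that every possible value excludes many candidates. As in the halving algorithm of learning theory [14], the candidates can also include different guesses for $\mathcal C$.

Let $\mathfrak F$ be a finite family of $(\mu,L)$-admissible sets. For $0<\varepsilon\le R$, put

$$\rho=\frac{\mu\varepsilon}{3\sqrt n\,\kappa}. \tag{2.3}$$

By the usual volume bound, the ball $\|z-x_0\|\le R$ has a $(\rho/L)$-net $Z$ with

$$|Z|\le(1+2RL/\rho)^n\le(7\sqrt n\,\kappa^2R/\varepsilon)^n. \tag{2.4}$$

A *candidate* is a pair $c=(z,\mathcal D)\in Z\times\mathfrak F$. Its predicted values at $x$ form the set

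$$Q_c(x)=\prod_B\big(\mathcal D_B(x-z)+\rho U_B\big),$$

where $U_B$ is the closed unit ball of $R^B$.

**Algorithm 2.1.**

**Step 0:** Set $S_1=Z\times\mathfrak F$ and $k:=1$.

**Step 1:** Choose $x_k$ such that

$$|\{c\in S_k:w\in Q_c(x_k)\}|\le\frac d{d+1}|S_k|\quad\text{whenever }\|w\|>\mu\varepsilon. \tag{2.5}$$

**Step 2:** Evaluate $F(x_k)$. If $\|F(x_k)\|\le\mu\varepsilon$, return $x_k$.

**Step 3:** Set $S_{k+1}=\{c\in S_k:F(x_k)\in Q_c(x_k)\}$ and $k:=k+1$, and go to Step 1.

Step 1 uses no evaluation of $F$.

## 3. Global convergence analysis

**Lemma 3.1** *If (A) holds with $\mathcal C\in\mathfrak F$, then no set $S_k$ is empty.*

**Proof.** Take $z\in Z$ with $\|z-x^*\|\le\rho/L$. For each $x$ there is $A\in\mathcal C$ with $F(x)=A(x-z)+A(z-x^*)$. The last term has norm at most $\rho$. Thus $(z,\mathcal C)$ is never removed. ∎

The next lemma is a centerpoint theorem in the sense of Rado [15]. The integral in its proof is modelled on the one used with Brouwer's theorem in [10]. Here homogeneous coordinates and the Borsuk–Ulam theorem remove the need for a boundary condition, which allows each candidate to carry its own set of matrices.

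**Lemma 3.2** *For every nonempty finite set $S$ of candidates, there is a point satisfying (2.5) with $S_k=S$.*

**Proof.** Let $p=(v,t)$ range over the unit sphere of $R^n\times R$. For $c=(z,\mathcal D)$, define

$$\widehat Q_c(p)=\prod_B\big(\mathcal D_B(v-tz)+\rho|t|U_B\big).$$

This compact convex set depends continuously on $p$, and $\widehat Q_c(-p)=-\widehat Q_c(p)$. Its element of least norm, $g_c(p)$, is therefore continuous and odd. Each block $g_{c,B}(p)$ is the element of least norm in the corresponding factor. Hence

$$\langle g_{c,B}(p),w_B\rangle\ge\|g_{c,B}(p)\|^2,\qquad\forall w\in\widehat Q_c(p). \tag{3.1}$$

Define the weights

$$\lambda_{c,B}(p)=\frac{\|g_{c,B}(p)\|^2}{\max\{\|g_c(p)\|^2,\rho^2t^2\}}.$$

The denominator is positive, because $t=0$ implies $g_c(p)\in\mathcal Dv$ with $v\ne0$. The weights are continuous and even. Their sum over $B$ is at most $1$, with equality if $\|g_c(p)\|\ge\rho|t|$.

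For $\omega\in R^B$, put

$$\varphi_B(p,\omega)=\sum_{c\in S}\lambda_{c,B}(p)\Big(\mathbf 1\{\langle g_{c,B}(p),\omega\rangle>0\}-\frac d{d+1}\Big),$$

$$V_B(p)=\int_{U_B}\max\{\varphi_B(p,\omega),0\}\,\omega\,d\omega .$$

If $p_j\to p$, each summand of $\varphi_B(p_j,\omega)$ converges to its value at $p$ for almost every $\omega$. Indeed, when $g_{c,B}(p)\ne0$, only a hyperplane is exceptional. When $g_{c,B}(p)=0$, the weight tends to zero. By dominated convergence, $V_B$ is continuous. It is odd because $\varphi_B(-p,\omega)=\varphi_B(p,-\omega)$.

The Borsuk–Ulam theorem states that an odd continuous map from the $n$-sphere to $R^n$ has a zero. Thus there is $p$ with $V_B(p)=0$ for all $B$. We claim that

$$\varphi_B(p,\omega)\le0\quad\text{for all }B\text{ and all }\omega. \tag{3.2}$$

Suppose that the open cone $\Omega=\{\omega:\varphi_B(p,\omega)>0\}$ is nonempty. For $\omega\in\Omega$, the candidates with $\langle g_{c,B}(p),\omega\rangle\le0$ carry less than $1/(d+1)$ of the total weight $\sum_c\lambda_{c,B}(p)$. Consequently, any $d+1$ vectors in $\Omega$ have positive inner product with one common $g_{c,B}(p)$. Carathéodory's theorem gives $0\notin\operatorname{conv}\Omega$. This convex hull is open, so some vector $a$ satisfies $\langle a,\omega\rangle>0$ throughout $\Omega$. Then $\langle a,V_B(p)\rangle>0$, a contradiction. This proves (3.2).

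For $w\in R^n$, let

$$S(p,w)=\{c\in S:w\in\widehat Q_c(p),\ \|g_c(p)\|\ge\rho|t|\}.$$

If $c\in S(p,w)$ and $\lambda_{c,B}(p)>0$, then $\langle g_{c,B}(p),w_B\rangle>0$ by (3.1). Applying (3.2) with $\omega=w_B$ gives, for every $w$,

$$|S(p,w)|=\sum_B\sum_{c\in S(p,w)}\lambda_{c,B}(p)\le\frac d{d+1}\sum_B\sum_{c\in S}\lambda_{c,B}(p)\le\frac d{d+1}|S|. \tag{3.3}$$

The bound $|S(p',w)|\le d|S|/(d+1)$ persists for all $w$ and all $p'$ near $p$. Otherwise it would fail along sequences $p_j\to p$ and $w_j$. Along a subsequence, the nonempty sets $S(p_j,w_j)$ coincide and the bounded sequence $w_j$ converges to some $w$. The common set is then contained in $S(p,w)$, contradicting (3.3).

By this observation and symmetry, the bound holds at some $p=(v,t)$ with $t>0$. Set $x=v/t$. Since $Q_c(x)=\widehat Q_c(p)/t$, it remains to show that $w\in Q_c(x)$ and $\|w\|>\mu\varepsilon$ imply $\operatorname{dist}(0,Q_c(x))\ge\rho$.

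Every element of $Q_c(x)$ is within $\sqrt n\rho$ of $\mathcal D(x-z)$. If the distance were less than $\rho$, we would have $\mu\|x-z\|\le2\sqrt n\rho$, and hence

$$\|w\|\le L\|x-z\|+\sqrt n\rho\le3\sqrt n\,\kappa\rho=\mu\varepsilon .$$

This contradiction completes the proof. ∎

**Theorem 3.1** *Suppose that (A) holds with some $\mathcal C\in\mathfrak F$, and let $0<\varepsilon\le R$. Algorithm 2.1 returns a point within $\varepsilon$ of $x^*$ after at most*

$$1+(d+1)\Big(\ln|\mathfrak F|+n\ln\frac{7\sqrt n\,\kappa^2R}{\varepsilon}\Big) \tag{3.4}$$

*evaluations of $F$. In particular, a known set $\mathcal C$ requires $O(nd\ln(2n\kappa R/\varepsilon))$ evaluations.*

**Proof.** The algorithm is well defined by Lemmas 3.1 and 3.2. If it has not stopped after $k$ evaluations, then

$$1\le|S_{k+1}|\le\Big(\frac d{d+1}\Big)^k|S_1|\le e^{-k/(d+1)}|Z|\,|\mathfrak F|.$$

Together with (2.4), this gives (3.4). The accuracy of the output follows from (2.1). ∎

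**Corollary 3.1** *Let $|\cdot|_*$ be any known norm. Let $T:R^n\to R^n$ have a fixed point $x^*$ with $|x_0-x^*|_*\le R$, and let $0<\varepsilon\le R$.*

*(i) If $|T(x)-x^*|_*\le(1-\gamma)|x-x^*|_*$ for all $x$, with $\gamma\in(0,1]$ known, then $O(n^2\ln(2nR/(\gamma\varepsilon)))$ evaluations give a point with $|x-x^*|_*\le\varepsilon$.*

*(ii) If $T$ is nonexpansive, then $O(n^2\ln(2nR/\varepsilon))$ evaluations give a point with $|x-T(x)|_*\le\varepsilon$.*

**Proof.** (i) Let $F(x)=x-T(x)$ and

$$\mathcal C=\{A:\ |(I-A)u|_*\le(1-\gamma)|u|_*\ \text{ for all }u\}. \tag{3.5}$$

For $x\ne x^*$, choose a linear functional $\ell$ of dual norm one with $\ell(x-x^*)=|x-x^*|_*$. The matrix $A=I-(T(x)-x^*)\ell/|x-x^*|_*$ belongs to $\mathcal C$ and satisfies $F(x)=A(x-x^*)$. By John's theorem, we may choose coordinates in which $\|u\|\le|u|_*\le\sqrt n\|u\|$. Then $\mathcal C$ is $(\gamma/\sqrt n,2\sqrt n)$-admissible with $d=n$. Apply Theorem 3.1 with accuracy $\varepsilon/\sqrt n$.

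(ii) Put $\gamma=\varepsilon/(4R)$. The fixed point $x_\gamma$ of the contraction $(1-\gamma)T+\gamma x_0$ satisfies $|x_\gamma-x^*|_*\le R$. Hence $|x_\gamma-x_0|_*\le2R$ and $|x_\gamma-T(x_\gamma)|_*\le2\gamma R=\varepsilon/2$. It suffices to locate $x_\gamma$ within $\varepsilon/4$ by (i). ∎

We next remove the knowledge of $\mathcal C$.

**Theorem 3.2** *Suppose that (A) holds and $0<\varepsilon\le R$. Assume that $\mu$, $L$ and the blocks are known, but $\mathcal C$ is not. For each class below, a deterministic method locates $x^*$ within $\varepsilon$ with at most the stated number of evaluations.*

*(i) All admissible sets: $n(d+1)\ln(R/\varepsilon)+C(n,\kappa)$, where $C$ depends only on $n$ and $\kappa$.*

*(ii) Interval matrices: $O(n\ln(R/\varepsilon)+n^2\ln(2n\kappa))$.*

*(iii) Polytopes with at most $m$ vertices: $O(n^2\ln(R/\varepsilon)+mn^3\ln(2\kappa))$.*

*(iv) All admissible sets with $d=1$: $O(n\ln(R/\varepsilon)+n2^n\ln(2n\kappa))$.*

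**Proof.** In each case we construct a finite admissible family $\mathfrak F$ such that every $\mathcal C$ in the class is contained in a member. Assumption (A) holds for that member, so Theorem 3.1 applies with the constants of $\mathfrak F$.

(i) Divide the space of each row block into closed grid cubes of side $\mu/(2n)$. Let $\mathcal D_B$ be the convex hull of the cubes meeting $\mathcal C_B$. Every matrix of $\mathcal D=\prod_B\mathcal D_B$ is entrywise within $\mu/(2n)$ of a matrix of $\mathcal C$, and hence within $\mu/2$ in norm. Thus $\mathcal D\supset\mathcal C$ is $(\mu/2,2L)$-admissible. The number of possible sets $\mathcal D$ is bounded in terms of $n$ and $\kappa$.

(ii) Take $d=1$ in (i). Then $\mathcal D$ is an interval matrix, and each of its $2n^2$ endpoints has at most $4n\kappa+3$ possible values.

(iii) Take $d=n$. Round the vertices to a $(\mu/4)$-net of $\{A:\|A\|\le L\}$ having at most $(9\kappa)^{n^2}$ elements. Add the ball of radius $\mu/4$ to the convex hull of the rounded vertices. The resulting set contains $\mathcal C$ and is $(\mu/2,2L)$-admissible. Therefore we can take $\ln|\mathfrak F|\le mn^2\ln(9\kappa)$.

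(iv) Let $\mathcal C_i$ be the set of $i$-th rows, and let $s\in\{-1,1\}^n$. Each point of $\operatorname{conv}\bigcup_i s_i\mathcal C_i$ has the form $A^T\lambda$ with $A\in\mathcal C$ and $\|\lambda\|_1=1$. Its norm is at least $\mu/\sqrt n$. By separation, some unit vector $u$ satisfies $s_i\langle a,u\rangle\ge\mu/\sqrt n$ for all $i$ and all $a\in\mathcal C_i$.

Round $u$ to a point $u_s$ of a fixed $1/(2\sqrt n\kappa)$-net of the unit sphere, and set

$$\mathcal D_i=\{a:\|a\|\le L,\ s_i\langle a,u_s\rangle\ge\mu/(2\sqrt n)\text{ for all }s\}\supset\mathcal C_i.$$

For $A\in\prod_i\mathcal D_i$ and any $\lambda$, choose $s$ to be a sign vector of $\lambda$. Then

$$\|A^T\lambda\|\ge\langle A^T\lambda,u_s\rangle\ge\frac{\mu}{2\sqrt n}\|\lambda\|.$$

Hence the product is $(\mu/(2\sqrt n),\sqrt nL)$-admissible. Counting the choices of the vectors $u_s$ gives $\ln|\mathfrak F|\le n2^n\ln(5\sqrt n\kappa)$. ∎

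**Corollary 3.2** *Let $F$ be Lipschitz near a zero $x^*$, and suppose that every matrix in Clarke's generalized Jacobian $\partial F(x^*)$ is nonsingular. There are constants $\mu,L,r>0$ with the following property. Given these constants and a point $x_0$ within $R=r/(4\kappa)$ of $x^*$, a deterministic method attains any accuracy $\varepsilon\le R$ with at most*

$$n(n+1)\ln(R/\varepsilon)+C(n,\kappa)$$

*evaluations, all made within distance $r$ of $x_0$.*

**Proof.** Let $\mathcal C$ be a sufficiently small closed neighborhood of $\partial F(x^*)$ in the spectral norm. It is $(\mu,L)$-admissible for some $\mu,L$, with $d=n$. By upper semicontinuity of $\partial F$, relation (2.2) holds on a ball of some radius $2r$ about $x^*$. Define

$$\widetilde F(x)=\alpha F\big(x_0+(x-x_0)/\alpha\big),\qquad\alpha=\max\{1,\|x-x_0\|/r\}.$$

For some $A\in\mathcal C$,

$$\widetilde F(x)=A(x-x^*)+(\alpha-1)A(x_0-x^*).$$

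If $\alpha>1$, then $\|x-x^*\|\ge\alpha r/2$, so the last term has norm at most $\alpha LR\le(\mu/2)\|x-x^*\|$. Thus $\widetilde F$ satisfies (A) with $\mathcal C$ enlarged by a ball of radius $\mu/2$. Apply Theorem 3.2(i). ∎

The coefficient of $\ln(1/\varepsilon)$ here does not depend on the conditioning, and semismoothness is not assumed. The convex hull of all Jacobians of Problem 5 in [1] contains singular matrices, so (2.2) does not give a global result for that problem. Corollary 3.2 does apply at its positive solution.

**Remark 1.** Algorithm 2.1 stores exponentially many candidates, and we give no efficient implementation of Step 1. If (2.2) holds for a known $\mathcal C$, a simple iteration is available at the price of polynomial dependence on $\kappa$.

In the manner of Goldstein [16], let $p$ be the element of least norm in $\{A^TF(x):A\in\mathcal C\}$, and put $x^+=x-p/L^2$. Since $\langle F(x),Ap\rangle\ge\|p\|^2\ge\mu^2\|F(x)\|^2$ for all $A\in\mathcal C$, we get

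$$\|F(x^+)\|^2\le(1-\kappa^{-2})\|F(x)\|^2.$$

For $Ax+|x|=b$, the entry $p_i$ is obtained by soft thresholding $(A^TF(x))_i$ at level $|F_i(x)|$.

## 4. Worst-case problems

In this section a method is any deterministic rule that chooses evaluation points, and finally an output, from the preceding values. It may know $\mathcal C$ and use unlimited computation. Subscripts now denote coordinates, and $\operatorname{sign}0=1$.

**Problem 1.** Let $n$ be sufficiently large and let all blocks have size $d$, where $d$ divides $n$. Write $\bar u_B$ for the mean of $u$ over $B$. Define

$$|u|_*=\begin{cases}\|u\|_\infty,&d<10^5\ln n,\\ \max\{\|u\|_\infty,\ 50\max_B|\bar u_B|\},&d\ge10^5\ln n.\end{cases}$$

Thus $|u|_*=\max_\ell|\ell(u)|$, where $\ell$ runs over the coordinate functionals and, in the second case, the functionals $50\bar u_B$.

Let $\mathcal C$ be given by (3.5) with $\gamma=1/(160n^2)$. Since the norm is a maximum over blocks, $\mathcal C$ is a product over blocks. Also $\|u\|/\sqrt n\le|u|_*\le50\|u\|$, so $\mathcal C$ is admissible with $\kappa\le10^6n^3$.

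At an evaluation point $x$, we construct a *reply* $y$ and report $F(x)=x-y$. The reply is *valid for $z$* if $x\ne z$ and

$$|z-y|_*\le(1-\gamma)|z-x|_*.$$

Put $\theta=1/(8n)$, $h=1/(32n^2)$ and $\delta=n^{-2}$.

**Lemma 4.1** *Let $|z|_*\le1.1$ and $u=z-x$.*

*(i) If $|x|_*\ge3$, the reply $y=0$ is valid for $z$.*

*(ii) Suppose that $|x|_*<3$ and $|u|_*\ge1/5$. Let $s$ satisfy, for each defining functional $\ell$,*

$$1\le|\ell(s)|\le2n,\qquad \ell(u)\ell(s)\le0\ \Longrightarrow\ |\ell(u)|\le|u|_*-\theta. \tag{4.1}$$

*Then $y=x+hs$ is valid for $z$.*

**Proof.** In (i), $|u|_*\ge1.9$, which is enough. In (ii), $h\le|\ell(hs)|\le\theta/2$. If $\ell(u)\ell(s)>0$, then

$$|\ell(u-hs)|\le\max\{|\ell(u)|-h,\theta/2\}\le|u|_*-h.$$

Otherwise (4.1) gives $|\ell(u-hs)|\le|u|_*-\theta/2\le|u|_*-h$. Finally, $|u|_*\le5$ and $h=5\gamma$. ∎

The next lemma shows that about $nd/\ln n$ evaluations can be answered at a single scale. For large $d$, the reason is that a reply needs only one coordinate in each block that is not nearly extremal. Naming such a coordinate discloses very little.

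**Lemma 4.2** *Let $\Lambda=5\ln n$ and $N_0=\lfloor10^{-7}nd/\Lambda\rfloor$. For any method, there are replies to its first $N_0$ evaluations and a point $\zeta\in[0,1]^n$ such that all these replies are valid for every $z\in\zeta+[0,2\delta]^n$.*

**Proof.** We reply $0$ whenever $|x|_*\ge3$. Otherwise we reply $x+hs$, with $s$ constructed below. In both cases below we shall have $|z|_*\le1.1$, so Lemma 4.1 applies.

*Case 1: $d<10^5\ln n$.* Here $N_0\le n$. Let $r_k=1/2-k/(4n)$. At the $k$-th evaluation point $x$, choose $\zeta_k=1/2\pm r_k$ so that $|\zeta_k-x_k|\ge r_k$. Put

$$s_i=\operatorname{sign}(\zeta_i-x_i)\quad(i\le k),\qquad s_i=\operatorname{sign}(1/2-x_i)\quad(i>k).$$

Set $\zeta_i=1/2$ for $i>N_0$. At the $k$-th evaluation, $|u|_*\ge r_k-2\delta\ge1/5$. If $s_iu_i\le0$, then $|u_i|\le r_{k+1}+2\delta\le|u|_*-\theta$. Hence (4.1) holds.

*Case 2: $d\ge10^5\ln n$.* Choose the coordinates of $\zeta$ independently. Each is uniform on $[0,0.01]$ with probability $0.99$, and uniform on $[0,1]$ with probability $0.01$. Its mean $m$ is less than $0.01$. By Hoeffding's inequality, with probability at least $1-2n^{-4}$,

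$$|\bar\zeta_B-m|\le0.005\quad\text{for all }B. \tag{4.2}$$

This event implies $|z|_*\le1.1$.

We examine $\zeta$ gradually. A coordinate is *closed* once its value has been disclosed, and *open* before that. For an open coordinate, we know only that $\zeta_i\le b_i$, where $b_i\in[0.9,1]$. Initially all coordinates are open and $b_i=1$. Given the history, the open coordinates are independent, with densities between $0.01$ and $101$ on $[0,b_i]$.

Whenever fewer than $d/2$ coordinates of a block remain open, we close the whole block. We abandon the construction if more than $0.02n$ coordinates are closed at the start of an evaluation.

*The threshold.* Let $|x|_*<3$. Then $|x_i|<3$ and $|\bar x_B|<0.06$. It follows that at least a fraction $0.04$ of every block has $x_i\le0.2$. At least $0.02n$ such coordinates are open.

For open $i$, let $q_i(a)$ be the conditional probability that $\zeta_i-x_i>a$. If $x_i\le0.2$, then $q_i(0.6)\ge0.001$. For large $n$, continuity therefore gives a number $\tau>0.6$ with $\sum_iq_i(\tau)=\Lambda$. With conditional probability at least $1-e^{-\Lambda}=1-n^{-5}$,

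$$\zeta_i-x_i>\tau\quad\text{for some }i. \tag{4.3}$$

This event implies $|u|_*>\tau$. We do not examine whether (4.2) or (4.3) holds, so these events do not affect the conditional laws.

*The reply.* Start with $s_i=\operatorname{sign}(1/2-x_i)$, and let $\sigma_B=\operatorname{sign}(m-\bar x_B)$. In each block we select one *pivot* $i$ and change $s_i$ to $2d\sigma_B$.

If some $i\in B$ already has $s_i=\sigma_B$, take it as pivot. Otherwise $\sigma_B=-1$ and all $x_i\le1/2$ in $B$, because the block contains a coordinate with $x_i\le0.2$. In this situation, put $q_i=q_i(\tau-1/n)$. Take the open $i\in B$ with least $q_i$ and test whether $\zeta_i-x_i>\tau-1/n$.

- If so, close $i$ and repeat.
- If not, take $i$ as pivot and replace $b_i$ by $\min\{b_i,x_i+\tau-1/n\}$. Close $i$ if the new bound is below $0.9$.

If the block is or becomes entirely closed before a pivot is found, take a coordinate minimizing $\zeta_i-x_i$. Under (4.2) this minimum is at most $0.005$, since $\sigma_B=-1$.

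*Validity.* Assume (4.2) and (4.3). We check (4.1) for the three kinds of functionals.

- If the sign of $s_i$ was not changed and $s_iu_i\le0$, then $|u_i|\le1/2+2\delta\le\tau-\theta$.
- A pivot whose sign was changed satisfies $-1/2\le u_i\le\tau-1/n+2\delta$. Thus $|u_i|\le\tau-\theta$.
- In every block, $1\le\sigma_B\bar s_B\le3$. If $\sigma_B\bar u_B\le0$, then $50|\bar u_B|\le50(0.005+2\delta)\le\tau-\theta$.

All the values $|\ell(s)|$ lie in $[1,2n]$. Hence the reply is valid.

*The number of closed coordinates.* At the start of an evaluation, let $P_B$ be the sum of $q_i$ over the open coordinates of $B$. The density bound gives

$$\sum_BP_B\le\Lambda+101\le2\Lambda .$$

Each test in $B$ chooses among at least $d/2$ open coordinates. Its probability of a positive answer is therefore at most $2P_B/d\le1/2$, and the expected number of tests in $B$ is at most $2$. Let $W$ be the sum of the probabilities $q_i$ over all tests in the $N_0$ evaluations. Then

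$$\mathbb E W\le8\Lambda N_0/d.$$

The expected number of coordinates closed by a positive answer equals $\mathbb EW$. If a coordinate is closed because $b_i<0.9$, the product of $1-q_i$ over its tests is at most $\Pr(\zeta_i\le0.9)=0.999$. Those tests contribute at least $0.001$ to $W$, so there are at most $1000W$ such coordinates. Closing whole blocks at most doubles the count. The expected number of closed coordinates is thus at most

$$2002\cdot8\Lambda N_0/d\le0.002n.$$

By Markov's inequality, the construction is abandoned with probability at most $0.1$. The total probability of abandonment, or of failure of (4.2) or some instance of (4.3), is at most $0.1+2n^{-4}+N_0n^{-5}<1$. Any remaining outcome proves the lemma. ∎

**Theorem 4.1** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $d$ divide $n$, and let $0<\varepsilon\le R/n^3$. Let $\mathcal C$ be the set in Problem 1. Every deterministic method that locates $x^*$ within $\varepsilon$ for all smooth Lipschitz $F$ satisfying (A) with this $\mathcal C$ needs, in the worst case, at least*

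$$c\,\frac{nd}{\ln^2n}\,\ln\frac R\varepsilon$$

*evaluations. For $d=1$, the same bound holds for the class $F(x)=x-T(x)$, where $T$ is a $(1-\gamma)$-contraction in the maximum norm.*

**Proof.** Validity is invariant under translations and dilations. We may therefore take $x_0=0$ and $R=2\sqrt n$. We may also assume that the method never repeats a point, and pad it with extra evaluations if it stops early.

Start with $K_0=[0,2]^n$. Given $K_j=a_j+\delta^j[0,2]^n$, apply Lemma 4.2 to the next $N_0$ evaluations in the coordinates $(x-a_j)/\delta^j$. With $a_{j+1}=a_j+\delta^j\zeta$, we obtain $K_{j+1}\subset K_j$. After $kN_0$ evaluations, all replies are valid for every $z\in K_k$. This cube has diameter $R\delta^k$.

Fix $z\in K_k$, and denote the evaluation points and replies by $x^j$ and $y^j$. As in Corollary 3.1, validity gives $A_j\in\mathcal C$ with $A_j(x^j-z)=x^j-y^j$. Choose smooth functions $\chi_j:R^n\to[0,1]$ with disjoint compact supports and $\chi_j(x^j)=1$. Then

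$$F(x)=\Big(I+\sum_j\chi_j(x)(A_j-I)\Big)(x-z) \tag{4.4}$$

is smooth and Lipschitz and takes the reported values. Since $I\in\mathcal C$, it satisfies (A) with $x^*=z$.

Thus $kN_0$ evaluations are insufficient whenever $R\delta^k>2\varepsilon$. Since $R/\varepsilon\ge n^3$, the largest such $k$ is at least a constant multiple of $\ln(R/\varepsilon)/\ln n$. This proves the first assertion.

For $d=1$, we modify each reply before passing it to the method. Define $T_i(x^j)$ to be the point nearest to $y^j_i$ in

$$J=\bigcap_{l<j}\{a:|a-T_i(x^l)|\le(1-\gamma)\|x^j-x^l\|_\infty\}.$$

By induction these intervals meet pairwise, so $J$ is nonempty. The modification depends only on earlier data and $y^j$. The preceding construction therefore applies to the method combined with this modification.

For any $z\in K_k$, set $T(z)=z$. Suppose that $T$ is $(1-\gamma)$-Lipschitz on $\{z,x^1,\dots,x^{j-1}\}$. Then the interval

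$$I_z=\{a:|a-z_i|\le(1-\gamma)\|x^j-z\|_\infty\}$$

meets $J$. It contains $y_i^j$ by validity, and hence contains the point of $J$ nearest to $y_i^j$. So the Lipschitz property extends to $x^j$. Finally, McShane's formula extends each $T_i$ to $R^n$ with the same Lipschitz constant. Every $z\in K_k$ is therefore the fixed point of a contraction consistent with the reported values. ∎

For this $\mathcal C$ and this range of $\varepsilon$, Theorem 3.1 gives $O(nd\ln(R/\varepsilon))$. The two bounds differ by a factor $O(\ln^2n)$.

**Problem 2.** For $i=1,\dots,n$, let

$$\mathcal C^i=\{I+ve_i^T:\ \|v\|_\infty\le4,\ 1+v_i\ge1/3\}.$$

Each $\mathcal C^i$ is an interval matrix containing $I$. Its members have positive principal minors, norm at most $5\sqrt n$, and inverses of norm at most $13\sqrt n$.

**Theorem 4.2** *Consider all smooth Lipschitz $F$ such that $F(x)\in\bigcup_i\mathcal C^i(x-x^*)$ for every $x$, where $\|x^*\|\le\sqrt n$. A deterministic method that always attains an error less than $1$ needs at least $2^n-1$ evaluations.*

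**Proof.** Take the vertices $z\in\{-1,1\}^n$ as possible solutions, and write $u=x-z$.

If $\|x\|_\infty>2$, report $F(x)=x$. For any $z$, choose $i$ with $|x_i|>2$ and put $v=z/u_i$. Then $I+ve_i^T$ belongs to $\mathcal C^i$ and maps $u$ to $x$.

If $\|x\|_\infty\le2$, report $w=\operatorname{sign}x$ and discard the vertex $w$. For any other vertex $z$, choose $i$ with $z_i\ne w_i$. Then $1\le w_iu_i\le3$. With $v=(w-u)/u_i$, the matrix $I+ve_i^T$ belongs to $\mathcal C^i$ and maps $u$ to $w$.

Since each $\mathcal C^i$ is convex and contains $I$, formula (4.4) realizes every surviving vertex as a solution. After $2^n-2$ evaluations at least two vertices survive, and their distance is at least $2$. ∎

## 5. Conclusions

A known compact convex set of nonsingular slopes can replace monotonicity in the evaluation complexity of nonlinear equations. With row blocks of size $d$, polynomial conditioning and high accuracy, the deterministic worst-case cost is $nd\ln(R/\varepsilon)$, up to a factor $\ln^2n$. When the set is unknown but its blocks and singular value bounds are given, the upper bound increases only by a term independent of $\varepsilon$. Replacing the set by a union of $n$ convex sets can make the cost exponential.

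Three questions remain open here. We have not obtained polynomial running time. For a completely unknown convex set, our additive term is not polynomial in $n$ and $\ln\kappa$. Finally, the nearly quadratic lower bound is proved under the slope condition (1.2), and we do not know whether it persists under the stronger condition (2.2).
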